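# The Capacity of Square Piecewise Linear Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A square network has $d$ inputs, $d$ outputs, and $d$ neurons in each hidden layer, where $d\ge2$. For the saturating linear (hard-tanh) transfer function, let $N_K(d)$ be the largest $N$ such that $K$ hidden layers can map any $N$ inputs in general position to any $N$ outputs in general position. Alltop proved that $N_1(d)\le 2d$. We show that $N_1(d)=2d-1$, and that almost every set of $2d$ pairs can nevertheless be accommodated. We also prove $N_2(d)\ge 3d-8$, and $N_K(d)\ge (K+1)(d-22)$ for every $K$. The weight-counting upper bound $(K+1)(d+1)$ is therefore asymptotically sharp as $d\to\infty$, uniformly in the depth.

## 1. INTRODUCTION

A layered network that stores a list of input/output pairs must have enough weights to encode the outputs. Having enough weights need not suffice. The difficulty is acute when the hidden layers are no wider than the output, because no neuron of the last hidden layer is then free for auxiliary work. This report treats piecewise linear networks (PLNs) whose layers all have the same dimension $d\geq 2$. How many pairs, with inputs and outputs in general position, can $K$ hidden layers always accommodate? We call this number $N_K(d)$.

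The closest earlier work is Alltop's (Reference 1). Its first theorem gives $N_1(d)\le 2d$, by showing that one hidden layer cannot exchange $d$ vertices of a simplex with $d$ interior points. Its second theorem shows that, under a nondegeneracy condition, two hidden layers can exchange the interior and exterior roles of these points. It does not allow the outputs to be prescribed, so it gives no lower bound on $N_2(d)$. Martin's weight count (Reference 2) gives $N_K(d)\le(K+1)(d+1)$.

We replace Alltop's bound by the exact value $N_1(d)=2d-1$. We then prove $N_2(d)\ge3d-8$. For $d\ge9$, two hidden layers thus realize every assignment of $2d+1$ pairs in general position. Finally, $N_K(d)\ge(K+1)(d-22)$ at every depth.

Later interpolation results concern other architectures. Reference 3 fits $4\lfloor L_1/2\rfloor\lfloor L_2/(2m)\rfloor$ pairs with a $(d,L_1,L_2,m)$-PLN and extends the construction to greater depth. These bounds are zero for square networks. Reference 4 fits vector labels with rectifier networks that are wider than the output and have depth linear in the number of pairs. Reference 5 finds the order of the number of neurons required for generic data when the widths may be chosen freely. Reference 6 steers $N$ points by a neural differential equation with $w$ neurons and $2\lceil N/w\rceil$ intervals of constant weights.

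Several devices used below are borrowed. Thin slabs through $d$ inputs go back to Baum (Reference 7). Differences of nearly equal neurons are used for interpolation in Reference 8. Reference 1 uses small perturbations of a functional that is constant on a facet, and the fact that the hidden layer of a $(d,d,d)$-PLN is an affine image of its outputs. Lemma 5 is a variant of the construction in Reference 3. The main new step is an application of the Borsuk–Ulam theorem, which produces neurons that are affine in the desired outputs and remain adjustable at other inputs.

Section 2 fixes notation. Section 3 gives the lemma on single neurons, and Section 4 contains the two theorems. The longer proofs are in the appendixes.

## 2. DEFINITIONS AND NOTATION

Throughout, $d\ge2$ and $[n]=\{1,\dots,n\}$. The transfer function is
$$p(t)=\max(-1,\min(t,1)),$$
applied to vectors one coordinate at a time. A list of points in $\mathbb R^d$ is in *general position* if any $d+1$ or fewer of them are affinely independent. The inputs $X=(x_1,\dots,x_N)$ and outputs $Y=(y_1,\dots,y_N)$ are each assumed to be in general position. Conv denotes convex hull.

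A *layer map* is a mapping
$$x\mapsto A'p(Ax+b)+b',$$
where $A$ and $A'$ are $d$ by $d$. The square PLNs with $K$ hidden layers compute exactly the compositions of $K$ layer maps. As in Reference 1, the output is not squashed. This makes no difference when $Y$ lies in the open cube $(-1,1)^d$.

The number $N_K(d)$ is the largest $N$ such that, for all $X$ and $Y$, some composition of $K$ layer maps sends every $x_i$ to $y_i$. In Alltop's notation,
$$N_1(d)=N_{\max}(d,d,d),\qquad N_2(d)=N_{\max}(d,d,d,d).$$
Smaller values of $N$ are also accommodated, since lists in general position can be extended. A layer map can be the identity on any finite set, so $N_K(d)$ is nondecreasing in $K$.

There are $(K+1)d(d+1)$ weights, and the $Nd$ output coordinates are locally Lipschitz functions of them. If $Nd$ exceeds the number of weights, the attainable outputs have measure zero. This gives the bound of Reference 2:
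$$N_K(d)\le (K+1)(d+1). \tag{1}$$

Suppose $f_1,\dots,f_d$ are affine functions with independent linear parts, so that they form a coordinate system. Assign to each $f_j$ a nondegenerate closed interval, possibly unbounded. *Clipping* replaces each coordinate $f_j(z)$ by the nearest point of its interval. On a finite set the intervals may be taken bounded, and rescaling them to $[-1,1]$ shows that clipping agrees there with a layer map.

A *pattern* is a vector $(p(u(x_i)))_{i\in[N]}$, where $u$ is affine. For $I\subseteq[N]$ with $|I|\ge d+1$, let
$$V_I=\{(g(y_i))_{i\in I}: g \text{ affine}\}\subseteq\mathbb R^I .$$
This space has dimension $d+1$ and contains the all-ones vector $\mathbf 1$. By general position, any $d+1$ coordinates of a member of $V_I$ may be prescribed arbitrarily, and they determine that member.

## 3. THIN SLABS

A neuron with large weights is unsaturated only on a thin slab, which contains at most $d$ inputs. Its values at those inputs can be adjusted independently. The following lemma finds such a neuron that agrees, on a set $I$, with an affine function of the outputs. The neuron can be varied within $V_I$ in directions complementary to a given subspace. It can also be varied freely on a second set $J$.

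### LEMMA 1

*Let $I,J\subseteq[N]$ be disjoint, with $|I|\ge d+1$. Let $V'$ be a subspace of $V=V_I$ of codimension $q\ge1$, and suppose*
$$|I|+|J|+q\le 2d. \tag{2}$$
*Then there are a pattern $h$ with $h|_I\in V$, and a subspace $T$ with $T\oplus V'=V$, having the following property. The vector $h+\xi$ is a pattern for every sufficiently small $\xi\in\mathbb R^N$ that vanishes outside $I\cup J$ and satisfies $\xi|_I\in T$.*

*If $q=1$ and no two parallel hyperplanes together contain $d+2$ points of $Y$, then $2d$ may be replaced by $2d+1$ in (2).*

### Outline of Proof

Take a large sphere of affine functions that vanish at the inputs indexed by $J$. Membership of the restricted pattern in $V$ amounts to $|I|-d-1$ odd equations on this sphere. The unsuitable solutions fall into $q+1$ classes, and each class carries a locally constant odd sign. One further odd equation therefore excludes each class. By (2), the total number of equations does not exceed the dimension of the sphere, and the Borsuk–Ulam theorem gives a common solution. Appendix A contains the complete proof.

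## 4. INTERPOLATING MAPPINGS

Theorem 1 settles the case of one hidden layer, and Theorem 2 treats greater depths. We begin with the smallest instance of the obstruction used in Theorem 1.

### EXAMPLE 1

Let $d=2$, and require $(s,t)\mapsto(st,t)$ at the four points $(\pm1,\pm1)$. The top edge of the square is kept and the bottom edge is reversed. In a $(2,2,2)$-PLN realizing this mapping, each hidden neuron would be affine in the output. Its changes along the two edges would then be opposite. A neuron cannot increase along one of two equally directed segments and decrease along the other. Both changes must be zero, so the endpoints of an edge cannot be distinguished. Hence $N_1(2)\le3$.

### THEOREM 1

*For every $d\ge2$,*
$$N_{\max}(d,d,d)=2d-1.$$
*Moreover, a $(d,d,d)$-PLN accommodates any $2d$ pairs in general position for which no two parallel hyperplanes together contain $d+2$ of the outputs.*

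### Proof

Let $N=2d-1$, or let $N=2d$ with the stated condition on $Y$. Put $I=[N]$ and $V=V_I$. We claim that $V$ is spanned by $\mathbf 1$ and the patterns that lie in $V$.

If not, all these vectors lie in a subspace $V'$ of codimension one. Apply Lemma 1 with $J=\emptyset$ and $q=1$. For small nonzero $\xi\in T$, both $h$ and $h+\xi$ are patterns in $V$. Thus $\xi\in T\cap V'$, a contradiction.

There are therefore $d$ patterns that form a basis of $V$ together with $\mathbf 1$. Use them as the hidden neurons. Each coordinate of the outputs is a member of $V$, and so is an affine function of these neurons. This proves the lower bound and the last assertion.

For the upper bound we construct $2d$ pairs that cannot be accommodated. Let $a_1,\dots,a_d\in\mathbb R^{d-1}$ be the vertices of a regular simplex, scaled so that
$$\sum_{i<k}(a_i-a_k)(a_i-a_k)^T=\mathrm{Id}. \tag{3}$$
For nonempty $S\subseteq[d]$, let $D_S$ be the span of the differences $a_i-a_k$ with $i,k\in S$. Its dimension is $|S|-1$. Choose a rotation $\Theta\in SO(d-1)$ such that
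$$D_S\oplus\Theta D_{S'}=\mathbb R^{d-1}\quad\text{whenever } |S|+|S'|=d+1. \tag{4}$$
Each condition in (4) says that a certain determinant is nonzero. The determinant is a real analytic function on the connected group $SO(d-1)$. It is not identically zero, because some rotation carries $D_{S'}$ onto $D_S^\perp$. Hence the finitely many conditions can be met together.

For $i\in[d]$, put
$$x_i=y_i=(a_i,1),\qquad x_{d+i}=(\Theta a_i,-1),\qquad y_{d+i}=(-\Theta a_i,-1).$$
Any $d+1$ points of $X$ include points from both levels, and by (4) their differences span $\mathbb R^d$. The same is true of $Y$. Thus both lists are in general position.

Suppose a layer map sends each $x_i$ to $y_i$. Since $Y$ spans $\mathbb R^d$ affinely, the matrix $A'$ is invertible. Each hidden neuron therefore satisfies
$$p(u(x_i))=g(y_i),\qquad i\in[2d],$$
for some affine $u$ and $g$. Let $\alpha$ and $\beta$ consist of the first $d-1$ coordinates of the gradients of $u$ and $g$. Summing over the pairs $i<k$ that lie on a common level, we obtain from (3)
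$$\sum\big(u(x_i)-u(x_k)\big)\big(g(y_i)-g(y_k)\big)=\alpha^T\beta-\alpha^T\Theta\Theta^T\beta=0 .$$
Since $p$ is nondecreasing and 1-Lipschitz, each term is at least $(g(y_i)-g(y_k))^2$. Every hidden neuron is thus constant on each level. This forces $y_1=y_2$, a contradiction. ∎

### Remarks

If $d+2$ points in general position lie on two parallel hyperplanes, then a determinant of $d$ of their differences vanishes. The exceptional sets of $2d$ pairs therefore have measure zero. Alltop's obstruction for $2d+1$ pairs depends only on which points lie inside the two simplexes, so it persists under small perturbations. Consequently $2d$ is the exact capacity when exceptions of measure zero are allowed.

### THEOREM 2

*For inputs and outputs in general position in $\mathbb R^d$, $d\geq2$, the following bounds hold.*

*(a) $N_{\max}(d,d,d,d)\ge 3d-8$.*

*(b) If $K\ge3$ and $d\ge4K+7$, then $N_K(d)\ge(K+1)(d-6)+1$.*

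*(c) For every $K\ge1$, $N_K(d)\ge(K+1)(d-22)$.*

### Remarks

By (1), part (a) determines $N_2(d)$ to within $11$. Part (c) has content when $d\ge23$, and gives
$$1-\frac{23}{d+1}\ \le\ \frac{N_K(d)}{(K+1)(d+1)}\ \le\ 1$$
at every depth. The proof is in Appendix B.

## 5. SUMMARY

For data in general position and $d\ge2$, a square PLN with one hidden layer has capacity exactly $2d-1$. With two hidden layers the capacity lies between $3d-8$ and $3d+3$. As $d$ grows, square PLNs of any depth store asymptotically one prescribed output coordinate per weight, although they have no neurons beyond the output dimension.

The exact capacity for $K\ge2$ is not determined here. Lemma 1 is an existence result, and we give neither an efficient procedure for finding the weights nor a bound on their size.

## REFERENCES

1. W. O. Alltop. *Multilayer Piecewise Linear Networks.* China Lake, Calif., Naval Air Warfare Center Weapons Division, November 1994. (NAWCWPNS TP 8217, Revision 1.)

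2. J. M. Martin. *Equations of Learning and Capacity of Layered Neural Networks.* China Lake, Calif., Naval Weapons Center, May 1989. (NWC TP 7013.)

3. C. Yun, S. Sra, and A. Jadbabaie. "Small ReLU Networks Are Powerful Memorizers: A Tight Analysis of Memorization Capacity," *NeurIPS* (2019). arXiv:1810.07770.

4. M. Hernández and E. Zuazua. "Constructive Universal Approximation and Finite Sample Memorization by Narrow Deep ReLU Networks." arXiv:2409.06555.

5. L. Madden. "Interpolation with Deep Neural Networks with Non-Polynomial Activations: Necessary and Sufficient Numbers of Neurons." arXiv:2405.13738.

6. A. Álvarez-López, A. Hadj Slimane, and E. Zuazua. "Interplay Between Depth and Width for Interpolation in Neural ODEs." arXiv:2401.09902.

7. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity,* Vol. 4 (1988). Pp. 193–215.

8. S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. "Network Size and Weights Size for Memorization with Two-Layers Neural Networks." arXiv:2006.02855.

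9. J. Matoušek. *Using the Borsuk–Ulam Theorem.* Berlin, Springer-Verlag, 2003.

## Appendix A

## PROOF OF LEMMA 1

We use the Borsuk–Ulam theorem in the following form (Reference 9): a continuous odd mapping from the sphere $S^n$ to $\mathbb R^k$ has a zero whenever $k\le n$.

Fix a Euclidean norm on the space of affine functions. For such a function $u$, let
$$F(u)=\{i\in[N]:|u(x_i)|\le1\}.$$
The values at any $d+1$ inputs determine $u$, so the set of $u$ with $|F(u)|\ge d+1$ is bounded. In the space of affine functions that vanish at $x_i$ for all $i\in J$, choose a sphere $S$ about the origin so large that
$$|F(u)|\le d\quad\text{for all }u\in S. \tag{A1}$$
The dimension of $S$ is at least $d-|J|$.

For $u\in S$, define
$$\begin{aligned}
v(u)&=(p(u(x_i)))_{i\in I},\\
E(u)&=\{i\in I:|v_i(u)|=1\},\\
C(u)&=\{\gamma\in\mathbb R^I:\gamma\perp V',\ \gamma_i=0\text{ for }i\notin E(u)\}.
\end{aligned}$$
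The mapping $v$ is continuous and odd, while $E(-u)=E(u)$ and $C(-u)=C(u)$. For $u'$ sufficiently near $u$,
$$E(u')\subseteq E(u),\qquad C(u')\subseteq C(u). \tag{A2}$$
Let $\Sigma=\{u\in S:v(u)\in V\}$. We first show that $C(u)=0$ for some $u\in\Sigma$.

Suppose otherwise. If $|E(u)|\le d+1$, the coordinates in $E(u)$ can be prescribed arbitrarily on $V$. No nonzero member of $C(u)$ is then orthogonal to $V$. Hence $C(u)$ embeds in the dual of $V/V'$, and $\dim C(u)\le q$. It follows that $\Sigma$ is the union of the symmetric sets
$$\begin{aligned}
\Sigma_0&=\{u\in\Sigma:|E(u)|\ge d+2\},\\
\Sigma_r&=\{u\in\Sigma:|E(u)|\le d+1,\ \dim C(u)=r\},\qquad 1\le r\le q .
\end{aligned}$$
On each $\Sigma_r$ we define an odd, locally constant function $\sigma$ with values $\pm1$.

For $u\in\Sigma_0$, put $\sigma(u)=v_i(u)$, where $i=\min E(u)$. Only finitely many members of $V$ have $d+1$ or more coordinates equal to $\pm1$. Thus $v$, and with it $\sigma$, is locally constant on $\Sigma_0$.

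For $u\in\Sigma_r$ with $r\ge1$, put $\sigma(u)=v_i(u)$, where $i$ is the least index at which some member of $C(u)$ is nonzero. This index belongs to $E(u)$. By (A2) and equality of dimensions, $C(u)$ is locally constant on $\Sigma_r$. So is the index $i$, and by continuity so is $\sigma$.

Let $\Sigma_r^{\pm}=\{u\in\Sigma_r:\sigma(u)=\pm1\}$, and define on all of $S$
$$\psi_r(u)=\operatorname{dist}(u,\Sigma_r^-)-\operatorname{dist}(u,\Sigma_r^+).$$
If $\Sigma_r$ is empty, put $\psi_r=0$. The function $\psi_r$ is continuous, and it is odd because $\Sigma_r^-=-\Sigma_r^+$. It has no zero on $\Sigma_r$, because $\sigma$ is locally constant there.

Let $\pi$ be the orthogonal projection of $\mathbb R^I$ onto $V^\perp$. The continuous odd mapping
$$u\mapsto\big(\pi v(u),\psi_0(u),\dots,\psi_q(u)\big)$$
has no zero on $S$. By (2), its target has dimension
$$(|I|-d-1)+(q+1)\le d-|J| .$$
This contradicts the Borsuk–Ulam theorem.

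Now assume instead the hypotheses of the last sentence of the lemma. If $u\in\Sigma_0$ and $v(u)=(g(y_i))_{i\in I}$, then $g$ must be constant. Otherwise the hyperplanes $g=\pm1$ would contain $d+2$ outputs. Thus $v(u)=\pm\mathbf 1$. Near such a $u$ all coordinates of $v$ have one sign, so $\sigma$ is constant on a neighborhood of $u$ in $\Sigma$. By (A2), each point of $\Sigma_1$ has a neighborhood that misses $\Sigma_0$. Hence $\sigma$ is locally constant on all of $\Sigma=\Sigma_0\cup\Sigma_1$. A single function $\psi$ can replace $\psi_0$ and $\psi_1$, and the contradiction follows with $2d+1$ in place of $2d$.

We may therefore fix $u\in\Sigma$ with $C(u)=0$. Let $h$ be its pattern. The equality $C(u)=0$ says that restriction maps $V'$ onto $\mathbb R^{E(u)}$. Consequently
$$V=V'+T_0,\qquad T_0=\{v\in V:v_i=0\text{ for all }i\in E(u)\}.$$
Choose a complement $T$ of $V'$ inside $T_0$.

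A vector $\xi$ of the kind described in the lemma is supported on $(I\setminus E(u))\cup J$, where $|u(x_i)|<1$. By (A1) and general position, there is an affine function $\eta$, depending linearly on $\xi$, with $\eta(x_i)=\xi_i$ for all $i\in F(u)$. When $\xi$ is small, replacing $u$ by $u+\eta$ leaves the inputs outside $F(u)$ saturated with the same signs. The pattern of $u+\eta$ is then $h+\xi$. ∎

## Appendix B

## PROOF OF THEOREM 2

Lemmas 2 and 3 construct a first layer that places nearly $2d$ inputs exactly and keeps partial control of the rest.

Partition $[d]$ into blocks $Q_1,\dots,Q_n$, and call the least index of each block its *leader*. Let $|I|\ge d+1$, and let $J_1,\dots,J_n$ be subsets of $[N]\setminus I$, not necessarily disjoint, such that
$$|I|+|J_\nu|+|Q_\nu|\le2d,\qquad 1\le \nu\le n. \tag{B1}$$
An index $j\in Q_\nu$ is *available* to $i$ if $i\in J_\nu$.

### LEMMA 2

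*Under (B1) there are a basis $e_1,\dots,e_d$ of $\mathbb R^d$, points $o_i$ for $i\notin I$, and $\varepsilon_0>0$ with the following property. Let real numbers $t_{ij}$ be given for $j$ available to $i$, with $|t_{ij}|<\varepsilon_0$ whenever $j$ is a leader. Then some layer map sends*
$$x_i\mapsto y_i\quad(i\in I),\qquad x_i\mapsto o_i+\sum_{j\text{ available to }i}t_{ij}e_j\quad(i\notin I).$$

### Proof

We build a basis $\mathbf 1,v_1,\dots,v_d$ of $V_I$ one block at a time. At block $\nu$, the span of $\mathbf 1$ and the vectors already chosen has codimension at least $|Q_\nu|$. Enlarge it to a subspace $V'$ of exactly that codimension. Lemma 1, with $J=J_\nu$, gives a pattern $h^\nu$ and a complement $T$.

After adding a small member of $T$ to $h^\nu|_I$, we may assume that the $T$-component of $h^\nu|_I$ is nonzero. The conclusion of Lemma 1 still holds. Complete this component to a basis of $T$ by vectors $v_j$ indexed by the nonleaders of $Q_\nu$. For the leader $l=l(\nu)$, put $v_l=h^\nu|_I$. The new vectors are independent modulo $V'$, as required.

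When all blocks have been treated, we can write
$$y_i=e_0+\sum_{j=1}^d (v_j)_i\,e_j,\qquad i\in I.$$
These outputs span $\mathbb R^d$ affinely, so $e_1,\dots,e_d$ is a basis.

For $j\in Q_\nu$, let $\tau_j\in\mathbb R^N$ have entries $t_{ij}$ on $J_\nu$ and zeros elsewhere. Extend each nonleader $v_j$ by zeros outside $I$. Define
$$h_l=h^\nu+\tau_l,\qquad h_j=h_l+\varepsilon(v_j+\tau_j)\quad(j\in Q_\nu,\ j\ne l).$$
By Lemma 1 all $d$ of these vectors are patterns, provided $\varepsilon_0$ is small and $\varepsilon>0$ is then chosen small in terms of the $t_{ij}$. Use them as hidden neurons, with output
$$e_0+\sum_\nu\Big[(h_{l(\nu)})_i\,e_{l(\nu)}+\sum_{j\in Q_\nu,\ j\neq l(\nu)}\frac{(h_j-h_{l(\nu)})_i}{\varepsilon}\,e_j\Big]$$
at $x_i$. This has the stated values, with $o_i=e_0+\sum_\nu h^\nu_i\,e_{l(\nu)}$. ∎

Call a linear mapping $c:\mathbb R^d\to\mathbb R^s$ *regular* if every $s$ of the vectors $c(e_1),\dots,c(e_d)$ are independent.

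### LEMMA 3

*In the setting of Lemma 2, let $1\le s<d$, and let $[N]$ be the disjoint union of $I$, $B=[d-s]$, and $W$. Suppose that*

*(i) the indices $r,r+1,\dots,r+s$ are available to each $r\in B$;*

*(ii) at least $s$ nonleaders are available to each $i\notin I$.*

*Let $c$ be regular, and let $w_i\in\mathbb R^s$ be arbitrary for $i\in W$. Then there is a layer map $x_i\mapsto z_i$ such that $z_i=y_i$ for $i\in I$, $c(z_i)=w_i$ for $i\in W$, and the vectors $z_r-y_r$, $r\in B$, form a basis of $\ker c$.*

### Proof

By (ii) and regularity, the nonleader coefficients in Lemma 2 can be chosen to give points $z_i^0$ with $c(z_i^0)=w_i$ on $W$ and $c(z_r^0)=c(y_r)$ on $B$. All leader coefficients are zero at this stage.

For $r\in B$, regularity gives a vector
$$k_r\in\ker c\ \cap\ \big(e_r+\operatorname{span}(e_{r+1},\dots,e_{r+s})\big).$$
These $d-s$ vectors are in triangular form, so they are a basis of $\ker c$. Put $z_r=z_r^0+\tau k_r$ for $r\in B$, and $z_i=z_i^0$ for $i\in W$. By (i), Lemma 2 permits this for small $\tau$. In the basis $(k_r)$, the determinant of the vectors $z_r-y_r$ is a monic polynomial in $\tau$. It is therefore nonzero for all sufficiently small $\tau\ne0$. ∎

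Points not placed by the first two layers will wait on a line, which we now choose. Assume $N\ge d\ge3$. Take a direction $\omega$ parallel to no hyperplane spanned by $d$ outputs, and let a bar denote projection along $\omega$. Then $\bar Y$ is in general position in $\mathbb R^{d-1}$. Choose a point $\lambda_0$ such that:

(B2) For each hyperplane spanned by $d-1$ points of $\bar Y$, the parallel hyperplane through $\bar\lambda_0$ misses $\operatorname{Conv}(\bar Y)$.

This only requires $\bar\lambda_0$ to avoid finitely many slabs. It implies that $\bar\lambda_0\notin\operatorname{Conv}(\bar Y)$ and that $\bar Y\cup\{\bar\lambda_0\}$ is in general position. Let $\Lambda$ be the line $\lambda(t)=\lambda_0+t\omega$.

A *batch* of a subset $Y'\subseteq Y$ is a set of $d-2$ of its points which, together with $\Lambda$, spans a hyperplane having the rest of $Y'$ strictly on one side. Every $Y'$ with at least $d-2$ points has a batch. If $|Y'|=d-2$, take $Y'$ itself. Otherwise $\operatorname{Conv}(\bar Y'\cup\{\bar\lambda_0\})$ is a simplicial $(d-1)$-polytope with vertex $\bar\lambda_0$, and any facet at that vertex provides a batch.

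### LEMMA 4

*Remove $k$ batches from $Y$ in succession, each a batch of the set then remaining. Let $P$ be the final remainder, and let $W$ index the removed points. There are numbers $t_i$, $i\in W$, and a composition of $k$ layer maps that fixes each point of $P$ and sends $\lambda(t_i)$ to $y_i$ for all $i\in W$.*

### Proof

Let the $t_i$ be consecutive integers, increasing in the order of removal. We restore the batches in reverse order, one per layer.

At a given step, let $P'$ consist of $P$ and the points already restored. Renumber the current batch as $y_1,\dots,y_{d-2}$. Shift the parameter of $\Lambda$ so that the point destined for $y_r$ is $\lambda(r)$. All other waiting points then have parameter $t\le0$. Let $f$ be a nonconstant affine function that vanishes on $\Lambda$ and on the batch, and is negative on $P'$.

The points $\lambda(0),\lambda(1),y_1,\dots,y_{d-2}$ are affinely independent. For $0\le j\le d-2$, we can thus choose an affine function $f_j$ with
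$$f_j(\lambda(t))=t,\qquad f_j(y_r)=\min(r,j).$$
By adding a large multiple of $f$, we also make $f_j$ negative on $P'$.

The $d$ functions $f,f_0,\dots,f_{d-2}$ have independent linear parts. Indeed, suppose $\alpha f+\sum_j\alpha_jf_j$ is constant. Restriction to $\Lambda$ shows that the constant is zero and that $\sum_j\alpha_j=0$. Evaluation on the batch gives $\sum_{j\ge1}\alpha_j\min(r,j)=0$ for $1\le r\le d-2$. The matrix $(\min(r,j))_{r,j\ge1}$ has determinant one. Hence all $\alpha_j$ vanish, and so does $\alpha$.

Clip each $f_j$ to $(-\infty,j]$ and leave $f$ unchanged. This fixes the points of $P'$ and the points $\lambda(t)$ with $t\le0$. It sends $\lambda(r)$ to the point with coordinates $f=0$ and $f_j=\min(r,j)$, which is $y_r$. ∎

The last lemma is needed only for large depths. Its alternating sum, and its use of two neurons to carry data forward, follow Reference 3.

### LEMMA 5

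*Let $m$ be even, with $2\le m\le d-2$. Arbitrary real values at $N$ distinct inputs can be produced by $2\lceil 2N/m^2\rceil$ hidden layers of width $d$ and an affine output.*

### Proof

Order the inputs by a linear functional $\theta$ that separates them. After adding dummy inputs if necessary, divide them into $\lceil2N/m^2\rceil$ consecutive runs. Each run consists of $m/2$ consecutive groups of $m$ points. Two neurons in every layer carry $\theta$ and a running total, scaled so that they do not saturate on the data. We treat the runs in increasing order, using two layers for each.

Let $\kappa_1<\dots<\kappa_m$ be the values of $\theta$ at the endpoints of the groups in the current run. Choose $\kappa_0<\kappa_1$ above the values of $\theta$ on all earlier runs. In the first layer, $m$ neurons form ramps across the intervals $[\kappa_{j-1},\kappa_j]$. An affine function of these ramps can take arbitrary values at $\kappa_0,\dots,\kappa_m$. It can therefore be any affine function of $\theta$ on each group, and any constant on the earlier runs.

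Choose such functions $u_1,\dots,u_m$ as inputs to the second layer. On each group, let $u_j$ have a prescribed value in $[-1,1]$ at the $j$th point. Make it steep enough to be at most $-1$ at the preceding points of the group and at least $1$ at the following ones. On the earlier runs, let $u_1=0$ and $u_j=-1$ for $j>1$. Since $m$ is even,
$$\sum_{j<r}(-1)^j-\sum_{j>r}(-1)^j=-1,\qquad 1\le r\le m .$$
Thus $1+\sum_j(-1)^jp(u_j)$ vanishes on the earlier runs and equals $(-1)^ru_r$ at the $r$th point of each group. Its values on the current run are arbitrary in $[-1,1]$. Adding a suitable multiple to the total corrects the current run and preserves the earlier ones. ∎

We can now prove Theorem 2.

### Outline of Proof

For parts (a) and (b), the first layer places nearly $2d$ points. The second places all but two or three of a further $d$, and sends the remaining points to $\Lambda$. Each later layer places $d-2$ points by Lemma 4. When the depth is large compared with $d$, Lemma 5 is used instead to send all the inputs to $\Lambda$.

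### Proof of (a) and (b)

For $d\le7$, part (a) follows from Theorem 1, because $3d-8\le2d-1$. We therefore assume $d\ge8$ in (a), and use the sizes in Table B-1.

TABLE B-1. Sizes of the Three Index Sets.

| Part | $s$ | Size of $I$ | Size of $B$ | Size of $W$ | Total $N$ |
|---|---|---|---|---|---|
| (a), $K=2$ | 2 | $2d-6$ | $d-2$ | $0$ | $3d-8$ |
| (b) | 3 | $2d-4K-6$ | $d-3$ | $(K-2)(d-2)$ | $(K+1)(d-6)+1$ |

In both cases $|I|\ge d+1$.

**Division of the outputs.** Remove $K-2$ batches from $Y$. Let $P$, $W$, and the $t_i$ be as in Lemma 4. The polytope $\operatorname{Conv}(\bar P)$ is simplicial and has dimension $d-1$. Take a ray from $\bar\lambda_0$ through an interior point, and a facet through which the ray leaves the polytope. Renumber the pairs so that the vertices of this facet are $\bar y_1,\dots,\bar y_{d-1}$. Put $B=[d-s]$, and let $I$ index the rest of $P$.

The facet gives an affine function $f$ that is constant along $\omega$, zero at $y_1,\dots,y_{d-1}$, and negative at the other points of $P$ and at $\lambda_0$. By (B2), $f(\lambda_0)<f(y)$ for every $y\in P$.

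Choose affine functions $c_1,c_2$, constant along $\omega$, with
$$c_1(y_k)=2k,\qquad c_2(y_k)=-k^2,\qquad 1\le k\le d-1.$$
Put $\ell_r=c_2+rc_1$. At these points, $\ell_r(y_k)=r^2-(r-k)^2$. After a large multiple of $f$ is added to $c_2$, we therefore have
$$\ell_r(y_r)>\ell_r(y)\qquad(r\in B,\ y\in P,\ y\ne y_r), \tag{B3}$$
$$\ell_r(y)>\ell_r(\lambda_0)\qquad(r\in B\cup\{0\},\ y\in P). \tag{B4}$$
Constant terms do not affect these inequalities, so we drop them and regard $c_1,c_2$ as linear. The inequalities also survive small perturbations of $c_1,c_2$.

**Choice of the blocks.** In both parts the blocks are intervals of $[d]$. We put $r\in B$ in $J_\nu$ whenever $\{r,\dots,r+s\}$ meets $Q_\nu$. This gives condition (i) of Lemma 3.

In (a), all blocks are pairs, except that the last is a triple when $d$ is odd. Then $|J_\nu|\le4$ for a pair, and $|J_\nu|=3$ for the final triple. Hence $|J_\nu|+|Q_\nu|\le6$, which is (B1). Three consecutive indices either meet two blocks or form the final triple, so (ii) holds.

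In (b), use $n=\lfloor d/4\rfloor$ blocks of size four or five. This is possible because $d\ge19$. Since $K-2\le n$,
$$|W|\le(K-2)(4n+1)\le n(4K-7).$$
Put each member of $W$ in one set $J_\nu$, with at most $4K-7$ in each. Each $J_\nu$ also contains at most eight members of $B$. Hence $|J_\nu|+|Q_\nu|\le4K+6$, which is (B1). Every block has at least three nonleaders, so (ii) holds.

Lemma 2 now supplies the basis $e_1,\dots,e_d$.

**The first layer.** In (a), perturb $c=(c_1,c_2)$ slightly so that it is regular.

In (b), adjoin a third linear functional $c_3$. Perturb $c=(c_1,c_2,c_3)$ within the space of mappings satisfying $c_1(\omega)=c_2(\omega)=0$, so that $c$ is regular and $c_3(\omega)\ne0$. To see that this is possible, consider the span of any three of the $e_j$. Its projection along $\omega$ has dimension at least two. Some two functionals vanishing at $\omega$ are therefore independent on this span, and a third functional completes them to a coordinate system there. Thus each required condition is the nonvanishing of a nonzero polynomial on our space of mappings.

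From now on, $\ell_r$ is formed from the perturbed $c$. Apply Lemma 3, taking in case (b)
$$w_i=c(\lambda(t_i))-(0,1,0),\qquad i\in W.$$
We obtain points $z_i$ such that $z_i=y_i$ on $I$, the vectors $\delta_r=z_r-y_r$ for $r\in B$ are a basis of $\ker c$, and
$$\ell_r(z_i)=\ell_r(\lambda_0)-1\qquad(i\in W,\ r\in B\cup\{0\}). \tag{B5}$$

**The second layer.** For $r\in B$, choose a linear functional $\varphi_r$ with $\varphi_r(\delta_r)=1$ and $\varphi_r(\delta_k)=0$ for $k\ne r$. In (b), also require $\varphi_r(\omega)=0$, which is possible because $\omega\notin\ker c$. Put
$$f_r=\ell_r+\varepsilon\varphi_r,\qquad r\in B.$$
Take $\varepsilon>0$ so small that (B3) and (B4) hold with $f_r$ in place of $\ell_r$ for $r\in B$. By (B5), we may also require $f_r(z_i)<f_r(\lambda_0)$ for all $i\in W$. The restrictions of the $f_r$ to $\ker c$ are independent, so $c_1,\dots,c_s,f_1,\dots,f_{d-s}$ form a coordinate system.

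Clip each $f_r$ to $[f_r(\lambda_0),f_r(y_r)]$, clip $c_2=\ell_0$ to $[c_2(\lambda_0),\infty)$, and leave the other coordinates unchanged. This acts on the three classes of points as follows.

- Every point of $P$ has all its coordinates in the assigned intervals. In particular, $z_i=y_i$ is fixed for $i\in I$.
- For $r\in B$, the point $z_r$ has the same coordinates as $y_r$, except that $f_r(z_r)=f_r(y_r)+\varepsilon$. It is sent to $y_r$.
- For $i\in W$, which occurs only in (b), the coordinates $c_1$ and $c_3$ of $z_i$ already equal those of $\lambda(t_i)$. The coordinates $c_2$ and $f_r$ are raised to their values at $\lambda_0$. These functionals vanish at $\omega$, so $z_i$ is sent to $\lambda(t_i)$.

This proves (a). In (b), the $K-2$ layer maps of Lemma 4 fix $P$ and send each $\lambda(t_i)$ to $y_i$, which completes the mapping. ∎

### Proof of (c)

There is nothing to prove if $d\le22$. Theorem 1 and parts (a) and (b) cover $K\le2$ and $d\ge4K+7$. We may thus assume $23\le d\le4K+6$. Put
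$$D=d-2,\qquad \mu=\frac{K+1}{D}\ge\frac14,\qquad k=\lceil\mu(D-20)\rceil .$$
Then $k\le\mu(D-16)$, and $N=kD$ is at least $(K+1)(d-22)$. It suffices to accommodate $N$ pairs. If $k=1$, this follows from Theorem 1, so assume $k\ge2$.

Divide all of $Y$ into $k$ successive batches, and take the numbers $t_i$ from Lemma 4. Apply Lemma 5 with $m=2\lfloor D/2\rfloor\ge D-1$ to produce the values $t_i$, and follow its output by the affine mapping $\lambda$. This sends each $x_i$ to $\lambda(t_i)$. The number of hidden layers used is
$$2\Big\lceil\frac{2kD}{m^2}\Big\rceil\le\frac{4\mu D(D-16)}{(D-1)^2}+2\le4\mu+2 .$$
Lemma 4 finishes the mapping with $k$ more layers. The total is at most
$$\mu(D-16)+4\mu+2=K+3-12\mu\le K .$$
Any unused layers are taken to be the identity on $Y$. ∎
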